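# Flatter, faster still: the optimal speedup of momentum SGD with warm restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

Label noise makes stochastic gradient descent (SGD) drift along a manifold of minimizers toward flatter solutions. Cowsik, Can and Glorioso (2022) predicted that with learning rate $\eta$ and heavy-ball momentum $\beta$ this drift takes at best $\eta^{-2/3}$ steps, attained at $1-\beta\asymp\eta^{2/3}$. They asked how this law interacts with hyperparameter schedules. We show that the exponent is determined by the number of warm restarts of the learning rate.

If the learning rate never exceeds $\eta$ and is restarted at most $j$ times, then moving a constant distance takes $\Omega(\eta^{-(j+2)/(2j+3)})$ steps, even when both hyperparameters are chosen adaptively. For each $j\ge1$ we construct a schedule with $j$ restarts that follows the gradient flow of the Hessian trace in this many steps, provided the flow avoids eigenvalue crossings. Thus $2/3$ is the first term of the sequence $2/3,\,3/5,\,4/7,\dots$, whose limit $1/2$ no schedule can beat. Repeating a model-independent cycle with $j$ restarts gives the same rates.

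## 1 Introduction

An overparametrized model usually fits its training data on a whole manifold of parameters. Once SGD with label noise reaches this manifold, it moves along it so as to reduce the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021). This motion is slow. At learning rate $\eta$ it takes order $\eta^{-2}$ steps (Li et al., 2022).

Cowsik et al. (2022) studied how much momentum can shorten this phase at a given learning rate. Raising $\beta$ speeds up the drift but slows relaxation toward the manifold. Equating the two timescales led them to $1-\beta\asymp\eta^{2/3}$ and a training time of order $\eta^{-2/3}$. They kept both hyperparameters constant and left schedules for future work.

One might expect that nothing is gained by lowering the learning rate, since the drift speed increases with it. We prove that schedules which warm up and then decay indeed cannot improve the exponent. However, each time the learning rate is lowered and then raised again, the exponent can be improved, and we determine by exactly how much.

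**Notation.** The loss is $L:\mathbb R^D\to[0,\infty)$, its Hessian is $H=\nabla^2L$, and the sharpness is $R=\operatorname{Tr}H$. On a manifold of minimizers $\Gamma$, the tangent and normal projectors are $P_L$ and $P_T$, and $\nabla_\Gamma=P_L\nabla$. Directional derivatives are written $\partial f[u]$ and $\partial^2f[u,v]$. Limits are taken as $\eta\to0$, with the model and the noise strength $\epsilon>0$ fixed. The symbols $O_P,o_P$ denote orders in probability, and $K$ denotes a constant independent of $\eta$.

### 1.1 Heuristic Explanation for the Speedup from Restarts

We use the update of Cowsik et al. with time-dependent hyperparameters:

$$
\pi_{k+1}=\beta_k\pi_k-\nabla L(w_k)+\epsilon\sigma(w_k)\xi_k,\qquad w_{k+1}=w_k+\eta_k\pi_{k+1}. \tag{1}
$$

Here $0\le\eta_k\le\eta$ and $0\le\beta_k\le1$. The $\xi_k$ are i.i.d. with mean zero and identity covariance.

Consider $T$ steps with $\eta_k=\eta$ and $1-\beta\asymp1/T$. The weights oscillate across $\Gamma$ about $\tau=\sqrt\eta\,T$ times. The noise supplies these oscillations with energy $\epsilon^2\eta T$. They exert a force along $\Gamma$ proportional to their energy, which produces a displacement of order energy $\times\,\tau^2=\epsilon^2\eta^2T^3$. Setting this equal to one gives the two-thirds law.

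Now lower the learning rate almost to zero for $T$ steps. The weights freeze slightly off the manifold, while the momentum buffer keeps accumulating the same gradient. When the learning rate is restored, the energy has grown by a factor of order $\tau^2$. After $j$ restarts the displacement is $\epsilon^2\eta^2T^3(\eta T^2)^j$, which equals one at

$$
T_j=\left(\epsilon^2\eta^{\,j+2}\right)^{-1/(2j+3)}. \tag{2}
$$

The shape of the decay matters. An abrupt stop multiplies the energy of a mode of curvature $\lambda$ by about $\lambda\tau^2$. This favors sharp modes and changes the implicit regularizer. We instead use the profile $\eta(1+bt)^{-4}$, where $t=\sqrt\eta\,k$. Neglecting friction, the momentum of a mode then obeys $\ddot V=-\lambda(1+bt)^{-4}V$, with solutions

$$
V(t)\propto(1+bt)\cos\Big(\frac{\sqrt\lambda\,t}{1+bt}+\phi\Big).
$$

The envelope does not depend on $\lambda$, so the regularizer remains the trace.

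### 1.2 Limit Dynamics

Earlier analyses use the theorem of Katzenberger (1991), which needs relaxation to be much faster than the drift. In our schedules the two occur on the same timescale. We therefore keep the energies of the normal oscillations as slow variables and average only over their phases. The limit is a second-order system on $\Gamma$, in which a mode of energy $E_i$ and curvature $\lambda_i$ exerts the force $-\frac{E_i}{2\lambda_i}\nabla_\Gamma\lambda_i$.

The **main contributions** are:

1. A lower bound of order $T_j$ for all adaptive schedules with at most $j$ restarts, valid for every smooth loss (Theorem 3.5).
2. For each $j\ge1$, a matching schedule that follows the trace flow in any codimension (Theorem 3.6).
3. A model-independent cycle with $j$ restarts that lowers the expected sharpness by a constant in $O(T_j)$ steps, and follows the trace flow when repeated (Theorem 3.8).
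4. A model-independent schedule that reaches the flattest minimum of the vector UV model with exactly $j$ restarts (Theorem 3.9).

| Restarts | $0$ | $1$ | $2$ | $3$ | $j$ | unlimited |
|---|---|---|---|---|---|---|
| Exponent of $1/\eta$ in the training time | $2/3$ | $3/5$ | $4/7$ | $5/9$ | $\frac{j+2}{2j+3}$ | $1/2$ |

For $j=0$ we prove only the lower bound, which agrees with the prediction of Cowsik et al. The last entry is an infimum.

## 2 Related Works

**Drift along the manifold.** Li et al. (2022) proved that label-noise SGD converges to the trace flow over $\eta^{-2}$ steps. Cowsik et al. (2022) obtained the limit with momentum by sending $\epsilon\to0$ first. Their optimal exponent comes from comparing timescales and from experiments. At fixed noise, Wang et al. (2024) proved the same limit for schedules with $1-\beta\asymp\eta^\gamma$ and $\gamma<1/2$, in our parametrization. That regime takes more than $\eta^{-1}$ steps. Lu et al. (2026) show that momentum speeds up motion along a sloping valley by permitting larger learning rates. We know of no earlier result that improves on the exponent $2/3$ for (1).

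**Schedules and flatness.** Warm restarts and cyclical learning rates are due to Loshchilov and Hutter (2017) and Smith (2017). Wang and Wu (2023) and Zhu et al. (2023) connect cyclical rates to flatness through instabilities at large learning rates. Caporali et al. (2026) reduce the top Hessian eigenvalue with adaptive steps at the edge of stability. They damp the oscillations slowly enough for the drift to continue, an idea we also use. Our learning rates stay far below the stability threshold. Banman et al. (2022) identified parametric resonance, driven by covariate shift, as a cause of divergence in momentum SGD.

**Tools from mechanics.** The force exerted by fast normal oscillations goes back to Rubin and Ungar (1957). Takens (1980) showed that eigenvalue crossings can make the limit non-unique. Our averaging argument is a discrete stochastic version of the weak convergence method of Bornemann (1998). The substitution that solves the inverse-quartic equation is the classical projective change of time (see Niederer, 1972). Friction proportional to $1/t$ is familiar from Su et al. (2016), and feedback at twice an oscillator's frequency from Gieseler et al. (2012).

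## 3 Theoretical Results

### 3.1 General setup

Let $\mathcal F_k$ contain the history up to $(w_k,\pi_k)$ and any private randomness of the schedule. The variable $\xi_k$ is independent of $\mathcal F_k$.

**Definition 3.1.** A *schedule* is a sequence of $\mathcal F_k$-measurable pairs $(\eta_k,\beta_k)\in[0,\eta]\times[0,1]$. It has *at most $j$ restarts* if, almost surely, $(\eta_k)$ splits into at most $j+1$ consecutive blocks, each first nondecreasing and then nonincreasing.

Constant, cosine and warmup–stable–decay schedules have no restarts. A restart need not be abrupt.

**Assumption 3.2.** The loss $L\ge0$ is smooth, with $\|H\|\le\Lambda$ and bounded third derivatives. The function $\sigma$ is Lipschitz, with $\|\sigma\|_F\le\bar\sigma$. Training starts with $L(w_0)=0$ and $\pi_0=0$.

For a general smooth loss and locally Lipschitz $\sigma$, multiply both by a smooth cutoff equal to one on a large ball. The process is unchanged until it leaves the ball. Our conclusions about probabilities therefore hold without the global bounds.

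The upper bounds need the usual manifold and label-noise conditions.

**Assumption 3.3.** The set $\Gamma\ni w_0$ is a smooth submanifold, relatively open in $\{L=0\}$. On $\Gamma$ we have $\operatorname{rank}H=D-\dim\Gamma>0$ and $\sigma\sigma^\top=cH$ for a constant $c>0$.

Let $\Gamma_{\rm reg}$ be the subset of $\Gamma$ on which the number of distinct eigenvalues of $H$ is locally constant. This number is bounded and lower semicontinuous, so $\Gamma_{\rm reg}$ is open and dense. There the distinct positive eigenvalues $\lambda_i=\omega_i^2$ and their projectors $P_i$ are smooth, with locally constant multiplicities $m_i$.

The *trace flow* is the solution of $\dot Y=-\nabla_\Gamma R(Y)$ with $Y(0)=w_0$. We fix a horizon $S>0$.

**Definition 3.4.** A schedule *follows the flow to accuracy $\delta$ within $T$ steps* if the following holds with probability at least $1-\delta$. There are $n\le T$ and times $0=t_0\le\dots\le t_n=S$, with gaps at most $\delta$, such that $|w_k-Y(t_k)|\le\delta$ for all $k\le n$.

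### 3.2 A lower bound for all schedules

Let $\ell_T=\sum_{k<T}|w_{k+1}-w_k|$ be the length of the trajectory.

**Theorem 3.5.** Suppose Assumption 3.2 holds.

(a) Let the schedule have at most $j\ge0$ restarts, and let $1\le M\le T\le1/(\eta\Lambda)$. Suppose that either $M=T$, or $\beta_k\le1-1/M$ for all $k$. Then, for an absolute constant $K_0$,

$$
\mathbb E\,\ell_T^2\le K_0\,\bar\sigma^2\epsilon^2\eta^2\,T^2M\,(1+\eta\Lambda TM)^j. \tag{3}
$$

(b) If $\eta\Lambda\le1$, every schedule satisfies $\mathbb E\,\ell_T^2\le2\bar\sigma^2\epsilon^2\eta^2T^3e^{5\sqrt{\eta\Lambda}\,T}$ for all $T$.

The proof is in Appendix A. The theorem has three consequences.

- At $M=T=\lfloor xT_j\rfloor$, the right side of (3) tends to $K_0\bar\sigma^2\Lambda^jx^{2j+3}$. Moving a constant distance with constant probability therefore takes $\Omega(T_j)$ steps.
- If $T=O(T_j)$ and $M=o(T_j)$, the right side tends to zero. A constant momentum can attain the optimal rate only if $1-\beta=O(\eta^{(j+2)/(2j+3)})$.
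- By (b), unlimited restarts still require $\Omega(\eta^{-1/2}\log(1/\eta))$ steps.

### 3.3 A matching schedule

Fix $j\ge1$ and $b\in(0,1]$, and set $N=\lceil T_j\rceil$. The **pump** uses the constant momentum $\beta=1-1/N$ and the following learning rates.

1. Take $N$ steps at rate $\eta$.
2. For $l=1,\dots,j$, draw $U_l$ independently and uniformly from $[0,1/b]$. Take $\lfloor U_l/\sqrt\eta\rfloor$ steps at rate $\eta$. Then take $N$ steps at the rates $\eta(1+b\sqrt\eta\,k)^{-4}$, for $k=0,\dots,N-1$.

A **glide** is a run of steps at rate $\eta$ with $1-\beta_k=O(1/N)$. The pump followed by a glide has $j$ restarts.

**Theorem 3.6.** Suppose Assumptions 3.2 and 3.3 hold and $Y([0,S])\subset\Gamma_{\rm reg}$. For every $j\ge1$ and $\delta>0$ there is a constant $K$ with the following property. For all sufficiently small $\eta$, the pump with $b=1$, followed by a glide with adaptive momentum, follows the flow to accuracy $\delta$ within $KT_j$ steps.

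Together with Theorem 3.5, this determines the optimal training time.

**Corollary 3.7.** Suppose also that $\delta<\frac12\min(1,|Y(S)-w_0|)$. The least number of steps within which a schedule with at most $j\ge1$ restarts can follow the flow to accuracy $\delta$ is

$$
\Theta\big(\epsilon^{-2/(2j+3)}\,\eta^{-(j+2)/(2j+3)}\big).
$$

### 3.4 A model-independent schedule

The momentum rule in Theorem 3.6 uses the eigenspaces of the Hessian. The next schedule depends only on $\eta,\epsilon,j$ and $b$. A **cycle** consists of:

1. the pump;
2. a glide of $N$ steps with $\beta=1-1/N$;
3. a cooling stage of $\lceil N^{1/2}\eta^{-1/4}\rceil$ steps at rate $\eta$, with $\beta=1-\sqrt\eta$.

A cycle has $j$ restarts and $(j+2+o(1))T_j$ steps. Define

$$
\chi=1-e^{-1},\qquad \theta=\tfrac c4\,(1-2/e)\,2^{-j}\chi^{2j+1}b^{2j}.
$$

**Theorem 3.8.** Suppose Assumptions 3.2 and 3.3 hold and $w_0\in\Gamma_{\rm reg}$. Fix a sufficiently small $b$, and then let $\eta$ be sufficiently small.

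(a) After one cycle, $\mathbb E R(w)\le R(w_0)-\theta\big(|\nabla_\Gamma R(w_0)|^2-Kb\big)$, with $K$ independent of $b$.

(b) If $Y([0,S])\subset\Gamma_{\rm reg}$ and $b\le b_0(\delta)$, then $\lfloor S/\theta\rfloor$ cycles follow the flow to accuracy $\delta$.

At a point where $\nabla_\Gamma R\neq0$, part (a) gives a decrease in sharpness that does not shrink with $\eta$. Since $R$ is Lipschitz, Theorem 3.5 shows that this requires $\Omega(T_j)$ steps. Part (b) gives, for every $\gamma>1/2$, a model-independent schedule that follows the flow in $O(\eta^{-\gamma})$ steps. Its total number of restarts does not grow as $\eta\to0$.

### 3.5 A solvable example

The vector UV model used by Cowsik et al. is $x\mapsto\mathbf u\cdot\mathbf v\,x/\sqrt n$, with $\mathbf u,\mathbf v\in\mathbb R^n$. Take $P$ inputs with second moment $\mu_2>0$, labeled by a linear teacher of slope $\bar y\ne0$. Then

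$$
L=\frac{\mu_2}2\Big(\frac{\mathbf u\cdot\mathbf v}{\sqrt n}-\bar y\Big)^2,\qquad R=\frac{\mu_2}n\big(|\mathbf u|^2+|\mathbf v|^2\big).
$$

Label noise satisfies Assumption 3.3 with $c=1/P$. The Hessian has rank one on $\Gamma=\{L=0\}$. The critical points of $R|_\Gamma$ have $\mathbf u=\pm\mathbf v$, and all are global minima.

**Theorem 3.9.** Start at any point of $\Gamma$ with zero momentum. Run the pump with $b=1$, and then glide with momentum $1-2/(N+k)$ at the $k$th step of the glide. For every $\delta>0$ there is $K$ such that, for sufficiently small $\eta$, after $KN$ steps of the glide,

$$
\mathbb P\big(L(w)\le\delta\ \text{ and }\ R(w)\le\textstyle\min_\Gamma R+\delta\big)\ge1-\delta .
$$

Appendices B and C analyze the pump and the glide. Appendix D deduces the three upper bounds.

## 4 Conclusion

No momentum rule improves the two-thirds exponent as long as the learning rate only warms up and decays. With $j\ge1$ warm restarts the optimal exponent is $(j+2)/(2j+3)$, and it is attained without changing the implicit regularizer.

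These results are asymptotic for a fixed model, and we report no experiments. The constant in our proof of Theorem 3.6 is exponentially large in the inverse accuracy. The results concern the form (1), in which the learning rate multiplies the momentum buffer. We have not treated flows through eigenvalue crossings. We also leave open whether a model-independent schedule can follow the flow to arbitrary accuracy in $O(T_j)$ steps with only $j$ restarts in total.

## A Proof of the lower bound

Throughout the appendices, set

$$
h=\sqrt\eta,\quad p_k=h\pi_k,\quad q_k=\eta_k/\eta,\quad g_k=\nabla L(w_k),\quad \zeta_k=h\epsilon\sigma(w_k)\xi_k,\quad \nu=\eta\epsilon^2\bar\sigma^2 .
$$

Write $L_k=L(w_k)$, $F_k=L_k+|p_k|^2/2$ and $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$. Then (1) reads

$$
p_{k+1}=\beta_kp_k-hg_k+\zeta_k,\qquad w_{k+1}=w_k+hq_kp_{k+1},
$$

with $\mathbb E_k|\zeta_k|^2\le\nu$. Since $L\ge0$ and $\|H\|\le\Lambda$, we have $|g_k|^2\le2\Lambda L_k$.

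**Lemma A.1.** Let $\eta\Lambda\le1$, $a\ge0$ and $\beta_k\le1-d$ with $d\in[0,1]$. Let $\bar q\in[q_k,1]$ be $\mathcal F_k$-measurable with $\bar q-q_k\le a\sqrt{\bar q}$. Put $W_k=\bar q|p_k|^2/2$. Then

$$
\bar q\,\mathbb E_k|p_{k+1}|^2\le4W_k+4\eta\Lambda L_k+\bar q\nu, \tag{4}
$$

$$
\mathbb E_k\Big[L_{k+1}+\frac{\bar q}2|p_{k+1}|^2\Big]\le(1+4\eta\Lambda)(L_k+W_k)-dW_k+2a\sqrt{\eta\Lambda L_kW_k}+\bar q\nu. \tag{5}
$$

*Proof.* Let $m=\beta_kp_k-hg_k$. We have $\mathbb E_k|p_{k+1}|^2\le|m|^2+\nu$ and $|m|^2\le2|p_k|^2+2\eta|g_k|^2$, which give (4).

Expanding $|m+hg_k|^2$ also gives $|m|^2\le(1-d)|p_k|^2-2h\,g_k\cdot m$. Smoothness and $q_k^2\le\bar q$ give

$$
\mathbb E_kL_{k+1}\le L_k+hq_k\,g_k\cdot m+\tfrac12\eta\Lambda\,\bar q\,\mathbb E_k|p_{k+1}|^2 .
$$

By (4), the left side of (5) is therefore at most

$$
(1+2\eta\Lambda)(L_k+W_k)-dW_k-h(\bar q-q_k)\,g_k\cdot m+\bar q\nu .
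$$

Finally,

$$
-h(\bar q-q_k)\,g_k\cdot m\le ha\sqrt{\bar q}\,|g_k||p_k|+\eta|g_k|^2\le2a\sqrt{\eta\Lambda L_kW_k}+2\eta\Lambda L_k .\qquad\square
$$

**Proof of Theorem 3.5(a).** Set $a^{-2}=1+\eta\Lambda TM$ and $\bar q_k=\max(q_k,a^2)$. Then $\bar q_k-q_k\le a^2\le a\sqrt{\bar q_k}$. Apply Lemma A.1 with $d=0$ if $M=T$, and with $d=1/M$ otherwise. In both cases $-d\le1/T-1/M$. Also,

$$
2a\sqrt{\eta\Lambda L_kW_k}\le\frac{W_k}{2M}+2M\eta\Lambda a^2L_k\le\frac{W_k}{2M}+\frac{2L_k}T .
$$

So the right side of (5) is at most $(1+6/T)(L_k+W_k)-W_k/(2M)+\bar q_k\nu$.

To account for increases of the learning rate, define

$$
A_0=\bar q_0,\qquad A_{k+1}=A_k\max(1,\bar q_{k+1}/\bar q_k).
$$

By induction $A_k\ge\bar q_k$. In the first block $A_k\le1$. Each later block, including the step into it, multiplies $A_k$ by at most $a^{-2}$. Hence $A_k\le a^{-2j}$. The definition of $A_{k+1}$ also gives

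$$
\frac{L_{k+1}+W_{k+1}}{A_{k+1}}\le\frac{L_{k+1}+\bar q_k|p_{k+1}|^2/2}{A_k}.
$$

Since $A_k$ is $\mathcal F_k$-measurable, $x_k=\mathbb E[(L_k+W_k)/A_k]$ satisfies

$$
x_0=0,\qquad x_{k+1}\le(1+6/T)x_k-\frac1{2M}\mathbb E[W_k/A_k]+\nu .
$$

It follows that $x_k\le e^6T\nu$ for $k\le T$. Summing the recursion gives $\sum_{k<T}\mathbb E[W_k/A_k]\le2M(6e^6+1)T\nu$. By Cauchy–Schwarz and (4),

$$
\mathbb E\ell_T^2\le\eta T\sum_{k<T}\mathbb E\big[\bar q_k|p_{k+1}|^2\big]\le\eta T\,a^{-2j}\big[8M(6e^6+1)+4e^6+1\big]T\nu .
$$

This is (3). $\square$

**Proof of Theorem 3.5(b).** Take $\bar q=a=1$ and $d=0$ in (5). Then $\mathbb E_kF_{k+1}\le(1+5\sqrt{\eta\Lambda})F_k+\nu$, so $\mathbb EF_k\le k\nu e^{5\sqrt{\eta\Lambda}k}$. Now use $\ell_T^2\le2\eta T\sum_{k=1}^TF_k$. $\square$

## B Amplification by the pump

Fix $j\ge1$, and put $\tau=hN$ and $a_l=\tau^{l-j-1}$. The quantity $a_l$ is the size of the momentum after $l$ decays. From (2),

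$$
\tau\to\infty,\qquad h\tau=\eta N\to0,\qquad N\eta\epsilon^2/a_0^2\to1,\qquad a_0\tau^2\le1 .
$$

Call a state *cold* if $F\le a_0^2/\sqrt\tau$. We reset the step counter at the start of each stage.

**Energy at the peak rate.** Suppose $q_k=1$ for $n=O(N)$ steps. By (5) with $a=d=0$, the sequence $(1+4\eta\Lambda)^{-k}F_k+(n-k)\nu$ is a nonnegative supermartingale. Hence

$$
\max_{k\le n}F_k=O_P(F_0+a_0^2). \tag{6}
$$

**Local geometry.** Near a compact subset of $\Gamma$, the nearest-point map $\Pi$ is smooth and $|w-\Pi w|^2\asymp L(w)\asymp|\nabla L(w)|^2$. For $y$ in that subset and small $z=w-y$,

$$
|P_Tz|\le K(|\nabla L(w)|+|z|^2),\qquad |P_L\nabla L(w)|\le K|z||\nabla L(w)|,\qquad \|P_L\sigma(w)\|\le K|z|, \tag{7}
$$

where the projectors are taken at $y$. The first bound follows from $\nabla L(w)=H(y)z+O(|z|^2)$. For the second, expand $\nabla L$ at $\Pi w$, and use $P_L(y)H(\Pi w)=O(|z|)$ and $|w-\Pi w|\le|z|$. The third follows from $P_L\sigma(y)=0$.

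**Lemma B.1.** Run the pump from deterministic cold states with $w_0\to y\in\Gamma_{\rm reg}$. During the pump, $\max_k|w_k-w_0|=o_P(1)$ and $\max_k|g_k|=o_P(1/\tau)$. At its end, $\tau p$ converges in law to

$$
Z=\sum_i(\chi b\alpha_i)^j\Big(\prod_{l=2}^j\cos(\omega_iU_l+\phi_i)\Big)\mathcal N_i . \tag{8}
$$

Here the $\mathcal N_i$ are centered Gaussian vectors with covariances $\frac12\chi c\lambda_iP_i$, independent of each other and of the $U_l$. The constants $\alpha_i>0$ and $\phi_i$ are defined by

$$
\alpha_i(\cos\phi_i,\sin\phi_i)=\Big(\cos\frac{\omega_i}b-\frac b{\omega_i}\sin\frac{\omega_i}b,\ \sin\frac{\omega_i}b\Big).
$$

*Proof.* Put $z_k=w_k-\Pi w_0$ and $\bar z_k=\max_{n\le k}|z_n|$. Evaluate all eigenvalues and projectors at $\Pi w_0$. They converge to their values at $y$. Fix a mode $i$, and write $\omega=\omega_i$, $X_k=P_ig_k/\omega$ and $V_k=P_ip_k$. Then

$$
\begin{aligned}
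V_{k+1}&=\beta V_k-h\omega X_k+P_i\zeta_k,\\
X_{k+1}&=X_k+hq_k\omega V_{k+1}+O\big(hq_k\bar z_{k+1}|p_{k+1}|\big).
\end{aligned} \tag{9}
$$

*Step 1: the weights barely move in the first $N$ steps.* By (6), $\max_k(|g_k|+|p_k|)=O_P(a_0)$. Thus $\bar z_N=O_P(a_0\tau)=o_P(1)$. By (7) and $a_0\tau^2\le1$, we get $\max_k|P_Tz_k|=O_P(a_0)$.

By (7), the conditional variances of the martingale $\sum_{n\le k}\beta^{-n}P_L\zeta_n$ sum to $o_P(a_0^2)$. Stopping and Doob's inequality show that its maximum is $o_P(a_0)$. Solving the momentum recursion and using (7) again gives, uniformly in $k$,

$$
|P_Lp_{k+1}|\le o_P(a_0)+O_P(a_0\tau)\,\bar z_k .
$$

Therefore $\bar z_k\le o_P(a_0\tau)+O_P(a_0\tau)\,h\sum_{n<k}\bar z_n$. The exponent in Gronwall's inequality is $O_P(a_0\tau^2)=O_P(1)$. We conclude that $\bar z_N=o_P(a_0\tau)=o_P(1/\tau)$.

*Step 2: the state after these steps.* By Step 1, the error terms in (9) sum to $o_P(a_0)$. The linear part of (9), acting on $(X,V)$, is $e^{h\mathsf A}+O(h^2)$, where

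$$
\mathsf A=\begin{pmatrix}0&\omega\\-\omega&-1/\tau\end{pmatrix}.
$$

For $0\le t\le\tau$ we have $\|e^{t\mathsf A}\|\le1$. Moreover, $e^{t\mathsf A}$ is within $O(1/\tau)$ of $e^{-t/2\tau}$ times the rotation through $\omega t$. Since $Nh^2\to0$, the powers of the linear part have the same form up to $o(1)$. Replacing $\sigma(w_k)$ by $\sigma(\Pi w_0)$ costs $o_P(a_0)$, as in Step 1. Hence

$$
(X_N,V_N)=h\epsilon\sum_{k<N}e^{-k/2N}(\sin\omega hk,\ \cos\omega hk)\,P_i\sigma(\Pi w_0)\xi_{N-1-k}+o_P(a_0).
$$

We have $P_i\sigma\sigma^\top P_{i'}=\delta_{ii'}c\lambda_iP_i$. The averages of $e^{-k/N}\sin^2\omega hk$ and $e^{-k/N}\cos^2\omega hk$ tend to $\chi/2$, and the mixed average tends to zero. By the Lindeberg central limit theorem, the vectors $X_N/a_0$ and $V_N/a_0$ of all modes converge jointly to independent Gaussians with covariances $\frac12\chi c\lambda_iP_i$.

*Step 3: bounds for one wait and decay.* Consider round $l$, and put $a=a_{l-1}\le\tau^{-2}$. Assume inductively that it starts with $|g|+|p|=O_P(a)$ and $z=o_P(1/\tau)$. The round has $N(1+o(1))$ steps. With $t_k=hk$, its learning rates satisfy

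$$
\sum_{t_k\ge t}hq_k(1+t_{k+1})\le K_b(1+t)^{-2}.
$$

Write

$$
p_k=\beta^kp_0-h\sum_{n<k}\beta^{k-1-n}g_n+\Xi_k, \tag{10}
$$

where the noise term satisfies $\mathbb E|\Xi_k|^2\le k\nu=O(a_0^2t_k/\tau)$. It follows that $\sum_khq_k|\Xi_{k+1}|=o_P(a)$. We also have

$$
|p_{k+1}|\le|p_0|+t_{k+1}\max_{n\le k}|g_n|+|\Xi_{k+1}|,\qquad |g_{k+1}-g_k|\le\Lambda hq_k|p_{k+1}| .
$$

Gronwall's inequality gives $\max_k|g_k|=O_P(a)$. Consequently, uniformly in $t$,

$$
\sum_{t_k\ge t}|w_{k+1}-w_k|\le O_P(a)(1+t)^{-2}+o_P(a). \tag{11}
$$

Taking $t=0$ shows that $z$ remains $o_P(1/\tau)$. At the end of the round, (10) gives $p=O_P(a_l)$, which closes the induction. By (7) and (10), we also have $P_Lp=o_P(a_l)$.

*Step 4: the gain.* On bounded intervals of $t$, (9) is an Euler scheme, with total perturbation $o_P(a)$, for

$$
\dot X=\omega q(t)V,\qquad \dot V=-\omega X .
$$

The wait sends $(X,V)$ to

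$$
X^0=X\cos\omega U_l+V\sin\omega U_l,\qquad V^0=V\cos\omega U_l-X\sin\omega U_l .
$$

Measure time from the start of the decay. Direct differentiation shows that the solution is

$$
V(t)=(1+bt)f\Big(\frac t{1+bt}\Big),\qquad f(x)=V^0\cos\omega x-\Big(X^0+\frac b\omega V^0\Big)\sin\omega x .
$$

Hence

$$
-\omega X(\infty)=bf(1/b)=b\alpha_i\big[V\cos(\omega U_l+\phi_i)-X\sin(\omega U_l+\phi_i)\big].
$$

Fix a large $t$. By (11), every $X_k$ with $t_k\ge t$ is within $O_P(a)(1+t)^{-2}+o_P(a)$ of $X(\infty)$. In (10) at the end of the round, the weights $h\beta^{k-1-n}$ sum to $(\chi+o(1))\tau$, and the terms with $t_n<t$ contribute $O_P(a)$. Let $\eta\to0$ and then $t\to\infty$. Up to $o_P(a_l)$, the round maps

$$
(X,V)\longmapsto\Big(0,\ \tau\chi b\alpha_i\big[V\cos(\omega U_l+\phi_i)-X\sin(\omega U_l+\phi_i)\big]\Big).
$$

Compose these $j$ maps, using rotation invariance of the Gaussian pair in the first round. Since $a_j=1/\tau$, this gives (8). Throughout the pump, $g=O_P(a_{j-1})=o_P(1/\tau)$. $\square$

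Formula (8) shows that $P_LZ=0$ and that every $P_iZ$ is nonzero almost surely. Also $\alpha_i=1+O(b)$ and $\mathbb E\cos^2(\omega_iU_l+\phi_i)=\frac12+O(b)$. Uniformly on compact subsets of $\Gamma_{\rm reg}$, we obtain

$$
\mathbb E|P_iZ|^2=2^{-j}\chi^{2j+1}c\,b^{2j}\,m_i\lambda_i\,(1+O(b)),\qquad \mathbb E|Z|^n\le K_nb^{jn}. \tag{12}
$$

## C Limit dynamics of the glide

Let $\mathcal K\subset\Gamma_{\rm reg}$ be a compact set on which the multiplicities are constant. Put $s=k/N$, $y=\Pi w$, $v=\tau p$ and $G=\tau g$. Eigenvalues and projectors are now evaluated at the moving point $y$. With $\mathrm i=\sqrt{-1}$, define

$$
u=P_Lv,\quad \psi_i=P_i(v+\mathrm iG/\omega_i),\quad E_i=\tfrac12|\psi_i|^2,\quad Q_i=\psi_i^\top\psi_i,\quad J_i=E_i^2-\tfrac14|Q_i|^2 .
$$

Note that $|Q_i|\le2E_i$. The variable $J_i$ vanishes for simple eigenvalues and serves to handle multiple ones. We consider momentum rules of the form

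$$
\beta_k=1-\mu_k/N,\qquad \mu_k=\mu(s)+\sum_i\kappa_i(s,y,E_i)\operatorname{Re}Q_i , \tag{13}
$$

where $\mu$ and $\kappa_i$ are continuous and $2\sum_iE_i|\kappa_i|\le\mu$. If $\Pi w$ is undefined or outside $\mathcal K$, set $\mu_k=\mu(s)$. Then $0\le\mu_k\le2\mu(s)$, so (13) is admissible on bounded intervals of $s$ once $N$ is large.

Write $\mathcal E=\frac12|u|^2+\sum_iE_i$ and $\mathcal D_i=\mu E_i+\kappa_i(E_i^2-J_i)$. The limit system is

$$
\begin{gathered}
y'=u,\qquad u'=\partial P_L[u]u-\mu u-\sum_i\frac{E_i}{2\lambda_i}\nabla_\Gamma\lambda_i,\\
|E_i'+\mathcal D_i|\le K_1\mathcal E^{3/2},\qquad |J_i'+2\mu J_i|\le K_1\mathcal E^{5/2},\qquad \mathcal E'=-\mu|u|^2-\sum_i\mathcal D_i\le0 .
\end{gathered} \tag{14}
$$

The constant $K_1$ depends only on $L$ and $\mathcal K$. The vector $\partial P_L[u]u$ is normal to $\Gamma$. A *solution* is a Lipschitz path with $y\in\mathcal K$ and $E_i,J_i\ge0$ that satisfies (14) almost everywhere and starts from $(y,u,E_i,J_i)=(y^\circ,0,\frac12|P_iZ|^2,0)$. We do not need uniqueness.

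**Lemma C.1.** Start a glide from deterministic states with $w_0\to y^\circ\in\operatorname{int}\mathcal K$, $\tau g_0\to0$ and $\tau p_0\to Z$, where $P_LZ=0$. Fix $S'<\infty$. Suppose no solution defined on a subinterval of $[0,S']$ reaches the boundary of $\mathcal K$ in $\Gamma$. Then the uniform distance from $(w_{\lfloor sN\rfloor})_{s\le S'}$ to the set of $y$-components of solutions on $[0,S']$ tends to zero in probability.

*Proof.* Let $\mathcal E_k=\tau^2F_k$. Stop when $y_k\notin\mathcal K$, when $\mathcal E_k>|Z|^2/2+1$, or when $k\ge S'N$. Before then $v_k$ and $G_k$ are bounded, $|w_k-y_k|\le K|G_k|/\tau$, and $\mathcal E_k=\frac12|u_k|^2+\sum_iE_{i,k}+O(1/\tau)$.

*Step 1: increments.* Call a sequence *negligible* if it is the sum of two parts: martingale differences whose total variance tends to zero, and terms whose absolute values sum to $o_P(1)$. Its partial sums are then uniformly $o_P(1)$. Negligibility is preserved by bounded $\mathcal F_k$-measurable factors. We write $\doteq$ for equality up to negligible terms and $\Delta$ for a one-step increment.

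Since $N\tau^2\nu=O(\tau^{-2j})$ and $Nh^2\to0$, the sequences $\tau\zeta_k$, $|\tau\zeta_k|^2$, $O(h^2)$ and $o(1/N)$ are negligible. In particular $\max_k|\tau\zeta_k|=o_P(1)$. The update gives $\Delta w=v_{k+1}/N$, and hence

$$
\Delta y\doteq\frac uN,\qquad \Delta v\doteq-hG-\frac{\mu_k}Nv,\qquad \Delta G\doteq hH(y)v+O\Big(\frac{\mathcal E_k}N\Big).
$$

The last error comes from $H(w)-H(y)=O(|G|/\tau)$. Each increment is $O(h+|\tau\zeta_k|)$, so second-order Taylor terms are negligible. Therefore

$$
\Delta\psi_i\doteq\mathrm ih\omega_i\psi_i-\frac{\mu_k}N\operatorname{Re}\psi_i+O\Big(\frac{\mathcal E_k}N\Big), \tag{15}
$$

with an implied constant depending only on $L$ and $\mathcal K$.

Both $E_i$ and $J_i$ are invariant under a change of the phase of $\psi_i$. Also,

$$
J_i=|\operatorname{Re}\psi_i|^2|\operatorname{Im}\psi_i|^2-(\operatorname{Re}\psi_i\cdot\operatorname{Im}\psi_i)^2
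$$

is homogeneous of degree two in $\operatorname{Re}\psi_i$. Thus (15) gives

$$
\Delta E_i\doteq\frac{-\mu_k|\operatorname{Re}\psi_i|^2+O(\mathcal E_k^{3/2})}N,\qquad \Delta J_i\doteq\frac{-2\mu_kJ_i+O(\mathcal E_k^{5/2})}N .
$$

Since $\tau^2\Delta L\doteq hG\cdot v$, we also have $\Delta\mathcal E_k\doteq-\mu_k|v|^2/N$.

Finally, put $x=\sum_ix_i$ with $x_i=\operatorname{Im}\psi_i/\omega_i$, so that $\tau(w-y)=x+O(1/\tau)$. Expanding $P_L\nabla L(w)$ at $y$ to second order gives

$$
\Delta u\doteq\frac1N\Big(\partial P_L[u]v-\mu_ku-\tfrac12P_L\partial^2(\nabla L)[x,x]\Big).
$$

Thus the slow variables $y,u,E_i,J_i,\mathcal E_k$ have increments $O(1/N)$ up to negligible terms.

*Step 2: averaging.* Let $f$ be a monomial in the coordinates of the $\psi_i$ and their conjugates. Let $\Omega(y)$ be the corresponding signed sum of frequencies. If $\Omega$ does not vanish on $\mathcal K$, then (15) gives $\Delta(f/\Omega)\doteq\mathrm ihf+O(1/N)$. Summing and dividing by $\tau=hN$ yields

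$$
\max_n\Big|\frac1N\sum_{k<n}f_k\Big|=O_P(1/\tau). \tag{16}
$$

We need this only for the frequencies $\omega_i$, $2\omega_i$, $4\omega_i$, and $\omega_i\pm\omega_{i'}$, $2\omega_i\pm2\omega_{i'}$ with $i\ne i'$, together with their negatives. None of these vanishes.

*Step 3: the limit.* Every sequence $\eta\to0$ has a subsequence along which the finitely many errors above tend to zero almost surely. Fix such an outcome. By Arzelà–Ascoli, any further subsequence has one along which the rescaled stopping time tends to some $s^*$, and the stopped slow variables converge uniformly to Lipschitz functions.

The monomials in (16) are bounded and converge weakly to zero. This remains true after multiplying them by continuous functions of $s$ and the slow variables. In particular $v\rightharpoonup u$ and $\mu_k\rightharpoonup\mu$. Next,

$$
|\operatorname{Re}\psi_i|^2=E_i+\tfrac12\operatorname{Re}Q_i,\qquad \operatorname{Re}Q_i\operatorname{Re}Q_{i'}\rightharpoonup2\delta_{ii'}(E_i^2-J_i),
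$$

so $\mu_k|\operatorname{Re}\psi_i|^2\rightharpoonup\mathcal D_i$.

For a tangent vector $z$ we have $z\cdot\partial^2(\nabla L)[x,x]=\sum_{i,i'}x_i^\top\partial H[z]\,x_{i'}$. The terms with $i\ne i'$ converge weakly to zero. Differentiating $HP_i=\lambda_iP_i$ along $\Gamma$ gives $P_i\,\partial H[z]\,P_i=\partial\lambda_i[z]\,P_i$. The diagonal terms are therefore

$$
\partial\lambda_i[z]\,|x_i|^2=\partial\lambda_i[z]\,\frac{E_i-\frac12\operatorname{Re}Q_i}{\lambda_i}\rightharpoonup\partial\lambda_i[z]\,\frac{E_i}{\lambda_i}.
$$

Substituting these limits in Step 1 proves (14) on $[0,s^*]$. By hypothesis $y(s^*)$ is interior to $\mathcal K$, and $\mathcal E(s^*)\le|Z|^2/2$. So the first two stopping conditions are eventually not triggered, and $s^*=S'$. Every limit point is thus a solution on $[0,S']$. $\square$

To combine Lemmas B.1 and C.1, use Skorokhod's representation theorem to make the states at the end of the pump converge almost surely. Later noise is independent of these states, so Lemma C.1 applies conditionally on them.

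## D Proofs of the upper bounds

### D.1 Proof of Theorem 3.6

Let $\mathcal K\subset\Gamma_{\rm reg}$ be a compact neighborhood of $Y([0,S])$ with constant multiplicities. Put $E_i^*(y)=2m_i\lambda_i(y)$, so that

$$
\sum_i\frac{E_i^*}{2\lambda_i}\nabla_\Gamma\lambda_i=\nabla_\Gamma R .
$$

We choose the momentum to keep the energies in these proportions.

Since every $P_iZ$ is nonzero almost surely, there is $B$ such that all $|P_iZ|^2/2$ lie in $[2/B,B/2]$ with probability at least $1-\delta/2$. Enlarge $B$ so that all $E_i^*$ lie in this interval on $\mathcal K$. Choose $\alpha>0$ with $\alpha B\sum_iE_i^*\le1$ on $\mathcal K$. For a small $\rho>0$, set $r=\log(1+s/\rho)$ and use (13) with

$$
\mu=\frac{2+\alpha}{\rho e^r},\qquad \kappa_i=-\frac{\alpha e^r}\rho\,\frac{E_i^*(y)}{\max(e^{2r}E_i,\,1/B)^2}.
$$

Then $2\sum_iE_i|\kappa_i|\le2\alpha B\sum_iE_i^*/(\rho e^r)\le\mu$, as required.

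Fix $Z$ in the event above and any solution of (14). Put $\hat u=e^ru$, $\hat E_i=e^{2r}E_i$, $\hat J_i=e^{4r}J_i$ and $\hat{\mathcal E}=e^{2r}\mathcal E$. Let a dot denote $d/dr$. As long as all $\hat E_i\in[1/B,B]$, the system becomes

$$
\begin{gathered}
\dot y=\rho\hat u,\qquad \dot{\hat u}=\rho\,\partial P_L[\hat u]\hat u-(1+\alpha)\hat u-\rho\sum_i\frac{\hat E_i}{2\lambda_i}\nabla_\Gamma\lambda_i,\\
\dot{\hat E}_i=\alpha(E_i^*-\hat E_i)-\alpha E_i^*\frac{\hat J_i}{\hat E_i^2}+O(\rho\hat{\mathcal E}^{3/2}),\qquad \dot{\hat J}_i=-2\alpha\hat J_i+O(\rho\hat{\mathcal E}^{5/2}).
\end{gathered}
$$

All constants below are independent of $\rho$. The first term in $\dot{\hat u}$ is orthogonal to $\hat u$, so $\frac d{dr}|\hat u|\le-|\hat u|+K\rho$. This gives, in turn, $\hat u=O(\rho)$, $\hat{\mathcal E}=O(1)$, $\hat J_i=O(\rho)$, and

$$
\dot{\hat E}_i=\alpha(E_i^*-\hat E_i)+O(\rho).
$$

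For small $\rho$ this drift points inward near both ends of $[1/B,B]$, so $\hat E_i$ never leaves that interval. Since $\dot y=O(\rho^2)$, it also gives $\hat E_i-E_i^*(y)=O(e^{-\alpha r}+\rho)$. Consequently

$$
\frac d{dr}\Big(y+\frac{\rho\hat u}{1+\alpha}\Big)=-\frac{\rho^2}{1+\alpha}\nabla_\Gamma R(y)+O(\rho^2e^{-\alpha r}+\rho^3).
$$

On $r\le r^*=(1+\alpha)S/\rho^2$, the error integrates to $O(\rho)$. Gronwall's inequality gives

$$
\big|y-Y\big(\rho^2r/(1+\alpha)\big)\big|\le K\rho .
$$

Fix $\rho$ so small that $K\rho$ is less than both $\delta/2$ and the distance from $Y([0,S])$ to the boundary of $\mathcal K$. Lemma C.1 then applies with $S'=\rho(e^{r^*}-1)$, which does not depend on $\eta$ or $\epsilon$. By Lemma B.1, the pump moves the weights by $o_P(1)$. The total number of steps is $(j+1+S'+o(1))T_j$. $\square$

### D.2 Proof of Theorem 3.8

**Lemma D.1.** Suppose cooling starts with $F_0=O_P(\tau^{-2})$, within $o_P(1)$ of a compact subset of $\Gamma$. Then its path length is $o_P(1)$, and it ends in a cold state with probability tending to one.

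*Proof.* Cooling has $n=\lceil\sqrt\tau/h\rceil$ steps. By (6), its path length is $O_P(\tau^{-1/2})$. With probability tending to one, it therefore stays in a region where $L\le K|g|^2$.

Let $\mathcal V=F+\kappa\,p\cdot g$, which is comparable to $F$ for small $\kappa>0$. We have

$$
\mathbb E_k[p_{k+1}\cdot g_{k+1}]\le(1-h)\,p_k\cdot g_k-h|g_k|^2+h\Lambda\,\mathbb E_k|p_{k+1}|^2 .
$$

Combine this with Lemma A.1 for $\bar q=1$, $a=0$ and $d=h$:

$$
\mathbb E_k\mathcal V_{k+1}-\mathcal V_k\le-h\Big[\big(\tfrac12-2\kappa\Lambda\big)|p_k|^2+\kappa|g_k|^2+\kappa\,p_k\cdot g_k\Big]+K(\eta F_k+\nu).
$$

Take $\kappa$ small and then $\eta$ small. In the region above, the right side is at most $-\kappa'h\mathcal V_k+K\nu$ for some $\kappa'>0$. Kill the process when it leaves the region. Conditionally on the starting state, the killed process satisfies

$$
\mathbb E\mathcal V_n\le e^{-\kappa'\sqrt\tau}\mathcal V_0+K\nu/h .
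$$

Since $\nu/h=O(a_0^2/\tau)$, Markov's inequality finishes the proof. $\square$

**Lemma D.2.** Let $\mathcal K\subset\Gamma_{\rm reg}$ be compact. Start a cycle from a cold state $w$ near $\Gamma$ with $y=\Pi w\in\mathcal K$. Call the cycle *good* if it stays within $2\sqrt b$ of $y$ and ends cold. Let $\Delta$ be the change in $\Pi w$ over the cycle if it is good, and zero otherwise. For small $b$ and $\eta\le\eta_0(b)$,

$$
\mathbb P(\text{not good})\le K\theta^2,\qquad |\mathbb E\Delta+\theta\nabla_\Gamma R(y)|\le Kb\theta,\qquad \mathbb E|\Delta|^2\le K\theta^2,
$$

where $K$ is independent of $b$ and of the starting state.

*Proof.* By compactness it suffices to bound the upper limits along any sequence $\eta\to0$ of starting states with convergent $y$. Apply Lemma B.1. By (12),

$$
\mathbb P(|Z|>\sqrt b)\le b^{-4}\,\mathbb E|Z|^8\le Kb^{8j-4}\le K\theta^2 .
$$

Suppose $|Z|\le\sqrt b$. The glide has $\mu=1$, $\kappa_i=0$ and $S'=1$. Every solution of (14) has $|u|\le|Z|$, so Lemma C.1 applies on a fixed compact neighborhood of $\mathcal K$. By (6) and Lemma D.1, the cycle is good with conditional probability tending to one.

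From (14) we get $E_i=\frac12e^{-s}|P_iZ|^2+O(|Z|^3)$ and $u=O(|Z|^2)$. Hence

$$
u'=-u-e^{-s}f+O(|Z|^3),\qquad f=\sum_i\frac{|P_iZ|^2}{4\lambda_i(y)}\nabla_\Gamma\lambda_i(y).
$$

So $u=-se^{-s}f+O(|Z|^3)$, and the displacement is $-(1-2/e)f+O(|Z|^3)$.

By (12) and $\sum_im_i\lambda_i=R$,

$$
(1-2/e)\,\mathbb Ef=\theta\nabla_\Gamma R(y)+O(b\theta),\qquad \mathbb E|Z|^3=O(b\theta),\qquad \mathbb E|Z|^4=O(\theta^2).
$$

The event $|Z|>\sqrt b$ contributes $O(\theta^2)$ to the moments of $\Delta$, which is bounded. By Cauchy–Schwarz it also contributes $O(\theta^2)$ to $\mathbb Ef$. Bounded convergence gives the three estimates. $\square$

For part (a), on a good cycle we have $R(w)-R(w_0)=\nabla R(w_0)\cdot\Delta+O(|\Delta|^2)+o(1)$. The function $R$ is bounded, so the other cycles contribute $O(\theta^2)$ to the expectation. Lemma D.2 gives the claim.

For part (b), let $\mathcal K$ be a compact neighborhood of $Y([0,S])$ in $\Gamma_{\rm reg}$. Let $y_n$ be the value of $\Pi w$ after $n$ cycles. Stop at the first cycle that is not good or that ends outside $\mathcal K$. The first possibility has probability at most $KS\theta$. Up to the stopping time, Lemma D.2 gives

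$$
\Delta_n=-\theta\nabla_\Gamma R(y_n)+O(b\theta)+M_n ,
$$

where the $M_n$ are martingale differences with $\mathbb E|M_n|^2\le K\theta^2$. By Doob's inequality, their partial sums stay below $\theta^{1/4}$ except with probability $KS\sqrt\theta$.

Outside these two events, Gronwall's inequality gives $|y_n-Y(n\theta)|\le K(b+\theta^{1/4})$. For small $b$ the process therefore does not leave $\mathcal K$. Every iterate of the next cycle is within $2\sqrt b$ of $y_n$. Taking $b$ small proves (b). $\square$

### D.3 Proof of Theorem 3.9

There is one mode, with $\lambda=R$. The glide has $\kappa_1=0$ and $\mu=2/(1+s)$. Subtracting $u\cdot u'$ from the equation for $\mathcal E'$ in (14) gives the exact relation $E'=-\mu E+E\lambda'/(2\lambda)$. Thus

$$
E=\frac{I\sqrt\lambda}{(1+s)^2},\qquad I=\frac{|Z|^2}{2\sqrt{\lambda(w_0)}},
$$

and $I>0$ almost surely. In the time $r=\log(1+s)$, the equation for $y$ becomes autonomous:

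$$
P_L\ddot y+\dot y=-I\,\nabla_\Gamma\sqrt\lambda,\qquad \dot y(0)=0 .
$$

The function $\frac12|\dot y|^2+I\sqrt{\lambda(y)}$ has derivative $-|\dot y|^2$. Since $\lambda$ is proportional to $|w|^2$, the solution stays in the compact set $\Gamma\cap\{|w|\le|w_0|\}$. By LaSalle's invariance principle it approaches the critical set of $R|_\Gamma$. Hence $R(y(s))\to\min_\Gamma R$ almost surely.

Choose an integer $K$ such that $R(y(K))\le\min_\Gamma R+\delta/2$ with probability at least $1-\delta/2$. Cut off $L$ and $\sigma$ outside the ball of radius $3|w_0|$, and apply Lemma C.1 with $\mathcal K=\Gamma\cap\{|w|\le2|w_0|\}$ and $S'=K$. This gives the bound on $R$. By (6), the loss is $O_P(\tau^{-2})=o_P(1)$. $\square$
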